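# Limits of Overlap Weighting for Estimating Treatment Effects from Stratified Time-to-Event Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted orthogonal survival learners cope with low overlap by moving the target towards a better observed population. We ask how much such retargeting can gain in the worst case. We study $d$ covariate strata with $m$ subjects per arm, unrestricted stratum-specific hazards, censoring overlap $\epsilon$ and survival overlap $\sigma$. We obtain three results.

(i) If follow-up has at least of order $\log d\,(\log\log d)^2$ time steps, we prove a minimax lower bound for an effect that is *the same in all strata*. The bound therefore applies to every weighting.

(ii) An equally weighted estimator of the average effect attains a bound of the same form, $(1+\epsilon md)^{-1/2}+e^{-\sqrt{\epsilon\sigma M}}/(1+\epsilon M)$ with $M\asymp m\min\{m,\log d\}$. The values of $M$ in the two bounds differ by a factor $O(\log\log d)$. With long follow-up and no lower bound on survival overlap, retargeting thus reduces the minimax risk by at most this factor.

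(iii) For a fixed horizon $t$ and fixed $m$, a constant effect can be estimated consistently exactly when $m\ge\lceil (t+1)/2\rceil$ if ties between event and censoring are recorded, and exactly when $m\ge t+1$ if they are not.

In an explicit example, retargeting restores consistency for short follow-up and ceases to do so at $t=(\log d)^{1+o(1)}$.

## 1 Introduction

Treatment effects are hard to estimate for patients who are rarely observed under one of the treatments. A standard remedy is *retargeting*: such patients receive less weight in the estimand. Frauen et al. [1] extend this remedy to censored outcomes. They distinguish treatment, censoring and survival overlap, and construct a Neyman-orthogonal loss for any smooth positive weighting function of the three.

Without censoring, retargeting can change the rate of estimation. With $d$ covariate strata and $N$ observations, the average effect cannot be estimated consistently unless $N\gg d/\log d$. A constant effect, for which the weights can be chosen freely, needs only $N\gg\sqrt d$ [7]. One may hope that well-chosen weights give a similar gain under censoring.

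Deciding this raises three *main challenges*. ① **Arbitrary weights:** the weights may depend on entire survival curves and on the data, so a lower bound must hold for an exactly constant effect. ② **Length of follow-up:** we will see that large gains are possible with few time steps, so any obstruction must use many of them. ③ **Different types of overlap:** the bound should show what each type costs.

Our **contributions** concern the model with unrestricted hazards in each stratum.

1. For long follow-up, we prove a nonasymptotic lower bound for all weighted learners (Theorem 5.1).
2. We show that equal weights attain a bound of the same form (Theorem 5.2).
3. For a fixed horizon, we find the exact stratum size at which weighting eliminates all nuisance functions. Recording ties halves this size, up to rounding (Theorem 6.1).

## 2 Related work

**Retargeting.** Changing the target population to improve overlap is studied in [2], and the R-learner [3] is a retargeted orthogonal learner [4]. For censored data, Frauen et al. [1] prove orthogonality and identify the population minimizer of their losses. Tenkorang et al. [5] give censoring-adjusted weights with a bounded influence function, and obtain root-$n$ inference under rate conditions on the nuisance estimates. Neither paper bounds the finite-sample risk of the best possible weighting from below.

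**Minimax rates.** Kennedy et al. [6] treat uncensored heterogeneous effects under smoothness. The closest work to ours is Zeng et al. [7], on uncensored outcomes with $d$ strata and fixed overlap. They prove the squared-error lower bound $d^2/(N\log N)^2+1/N$ for the average effect and the upper bound $d/N^2+1/N$ for a constant effect. Tan and Syrgkanis [8] report an estimator matching the former.

**Small strata.** Stratum-specific hazards are incidental parameters [9]. They can be eliminated under proportional hazards [10], which we do not assume. The positive half of Theorem 6.1 is an instance of functional differencing [11]. The finite-sample bias of the Kaplan–Meier estimator is studied in [12, 13].

**Borrowed techniques.** Our block-by-block growth argument is modelled on Beigel's lower bound for perceptrons [14]. Lemma B.1 is a known estimate for the simplex [15]. The upper bound combines Efron's redistribution to the right [16], the interlacing description of exponential mixtures [17], and bias correction by Chebyshev polynomials and jackknifing [18, 19].

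**Research gap:** To our knowledge, no earlier result quantifies the error that censoring forces when the effect is known to be constant across many strata.

## 3 Problem setup

**Data:** Time runs over the steps $0,\dots,t$, where $t\ge1$. The event time $T$ and censoring time $C$ take values in $\{0,\dots,t,\infty\}$. For each stratum $x\in\{1,\dots,d\}$ and treatment $a\in\{0,1\}$ we observe a *cell* of $m$ i.i.d. subjects. Cells are independent, and $n=md$. Appendix A covers i.i.d. sampling of covariates and treatments.

For each subject we see $\widetilde T=\min\{T,C\}$ and, if $\widetilde T\le t$, the indicator $\Delta^S=\mathbf 1(T\le C)$. We say that *ties are recorded* if we also see $\Delta^G=\mathbf 1(T\ge C)$, as in [1]. Results hold in both cases unless stated otherwise.

**Key definitions:** Let $S_i(x,a)=\mathbb P(T>i\mid x,a)$ and $G_i(x,a)=\mathbb P(C>i\mid x,a)$, with value one for $i<0$. The letters $c$ and $K$ denote positive universal constants that may change between occurrences.

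**Causal estimand:** Under consistency and ignorability, the effect on survival past $t$ is $\tau_t(x)=S_t(x,1)-S_t(x,0)$. Its average is $\bar\tau=d^{-1}\sum_x\tau_t(x)$.

**Assumption 3.1.** For given $\epsilon,\sigma\in(0,1/2]$, every cell satisfies (i) $T\perp C$; (ii) *censoring overlap*, $G_{t-1}\ge\epsilon$; and (iii) *survival overlap*, $S_{t-1}\ge\sigma$.

Let $\mathcal P$ contain all such distributions, and let $\mathcal P_0\subset\mathcal P$ contain those for which $\tau_t(x)$ does not depend on $x$. Define

$$R_{\rm avg}=\inf_{\hat\tau}\sup_{\mathcal P}\mathbb E|\hat\tau-\bar\tau|,\qquad R_{\rm const}=\inf_{\hat\tau}\sup_{\mathcal P_0}\mathbb E|\hat\tau-\bar\tau|.$$

## 4 Background on retargeting

**Why constant effects limit every weighting:** A retargeted estimand has the form $\sum_x f_x\tau_t(x)/\sum_x f_x$. On $\mathcal P_0$ it equals $\bar\tau$, even if the weights depend on the data or on the true distribution. Hence no weighting has minimax risk below $R_{\rm const}$, while equal weights have minimax risk $R_{\rm avg}$.

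The learners of [1] output a function $\hat g$ and are judged by

$$\bar{\mathcal L}_f(\hat g)=\frac{\sum_x f_x(\hat g(x)-\tau_t(x))^2}{\sum_xf_x}.$$

Here $f_x$ is a positive function of the propensity score, $S_{t-1}(x,\cdot)$ and $G_{t-1}(x,\cdot)$. Our lower bound covers this loss as well.

**Why the usual lower bounds do not apply:** Moment matching, as in [7], produces two indistinguishable populations with different average effects. The effect varies between strata within each population, so this gives no bound on $R_{\rm const}$. We need every single stratum to have the prescribed effect.

## 5 A lower bound for all weighted survival learners

Put

$$L=\lceil\log(2d)\rceil,\qquad k=\min\{m,L\},\qquad M=mk,\qquad \ell=\log\big(e+\min\{k,1/(\epsilon\sigma)\}\big).$$

Thus $\ell=O(\log\log d)$, and $\ell$ is bounded if $m$ or $1/(\epsilon\sigma)$ is bounded. Our rate function is

$$\psi(u)=\frac1{\sqrt{1+\epsilon n}}+\frac{\exp(-\sqrt{\epsilon\sigma u})}{1+\epsilon u}.$$

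**Overview:** The proof has three steps. ① If two values of the survival probability can be distinguished, a bounded low-degree polynomial separates the corresponding distributions with margin of order $1/d$. ② We find a convex set of distributions on which survival is almost constant. ③ Separation forces the maximum of the polynomial over this set to grow geometrically as blocks of time steps are added. After $O(\log d)$ blocks this contradicts boundedness.

**Theorem 5.1.** *Suppose $t\ge KL\ell^2$. There are a number $\tau^*\ge c\,\psi(KM\ell)$ and two priors on $\mathcal P_0$, with effects $\tau^*$ and $-\tau^*$, whose data distributions are within total variation distance $1/4$. The control cells have the same fixed distribution under both priors. Under each prior, $S_t$, $S_{t-1}$ and $G_{t-1}$ are nonrandom and do not depend on $x$. Consequently,*

$$R_{\rm const}\ge c\,\psi(KM\ell)\qquad\text{and}\qquad \inf_{\hat g}\sup_{\mathcal P_0}\mathbb E\big[\bar{\mathcal L}_f(\hat g)^{1/2}\big]\ge c\,\psi(KM\ell)$$

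*for every weighting function $f$ of the form used in [1].*

*Proof.* See Appendices B.1 and B.2. ∎

Both arms have stratum-independent survival probabilities in these examples, so assuming a constant effect on another scale does not exclude them. The next result shows how close equal weights come to the bound.

**Theorem 5.2.** *For every $t\ge1$, we have $R_{\rm const}\le R_{\rm avg}\le K\,\psi(cM)$. The bound is attained by an equally weighted average of bias-corrected Kaplan–Meier estimators, tuned using $\epsilon\sigma$.*

*Proof.* See Appendix B.3. ∎

## 6 What weighting can and cannot achieve

The first three conclusions assume long follow-up, $t\ge KL\ell^2$.

**Censoring overlap.** Uniformly consistent estimation is possible with equal weights if $\epsilon M\to\infty$. It is impossible with any weights unless $\epsilon M\ell\to\infty$.

**Survival overlap.** Neither of these conditions involves $\sigma$. Survival overlap only turns the polynomial decay of the second term of $\psi$ into stretched exponential decay. If $\epsilon\sigma M\ell\le1$, the two theorems give

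$$R_{\rm const}\le R_{\rm avg}\le K\ell\,R_{\rm const}.$$

In this regime retargeting gains at most a factor $O(\log\log d)$.

**Treatment overlap.** Suppose we have $N$ i.i.d. observations, equally likely strata, propensity scores in $[\alpha,1-\alpha]$, and $\alpha N\ge KdL$. Then the bounds hold with $n\asymp\alpha N$ and $M\asymp\alpha NL/d$ (Appendix A).

**Short follow-up.** With few time steps, a suitable weight removes the nuisance functions entirely. Define

$$m^*=\begin{cases}\lceil (t+1)/2\rceil&\text{if ties are recorded},\\ t+1&\text{otherwise.}\end{cases}$$

**Theorem 6.1.**

*(a) From $m^*$ treated and $m^*$ control subjects of stratum $x$, one can compute $W\in\{0,1\}$ and $V\in\{-1,0,1\}$ such that, throughout $\mathcal P$,*

$$|V|\le W,\qquad \mathbb EW=w(x)\ge(\epsilon\sigma)^{2m^*},\qquad \mathbb EV=w(x)\tau_t(x).$$

*If $m\ge m^*$, then $R_{\rm const}\le3(\epsilon\sigma)^{-m^*}\sqrt{m^*/n}$.*

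*(b) If $m<m^*$, there is $\tau^*>0$, depending only on $t$ and on whether ties are recorded, such that two priors on $\mathcal P_0$ with effects $\pm\tau^*$ give identical data distributions. Hence $R_{\rm const}\ge\tau^*$ for every $d$.*

*Proof.* See Appendix B.4. ∎

By part (a), the convex loss $W(V-g(x))^2$ has expectation $w(x)(\tau_t(x)-g(x))^2$ plus a term free of $g$. It contains no nuisance function. Without recorded ties,

$$w(x)=\prod_{i=1}^t\ \prod_{a=0}^1S_{i-1}(x,a)G_{i-1}(x,a).$$

This is the product of the C+S weights of [1] over all horizons up to $t$.

## 7 An example

The length of follow-up required in Theorem 5.1 cannot be reduced by more than a power of $\log\log d$.

**Corollary 7.1.** *Let $m=L$, $\epsilon=L^{-3}$, $\sigma=1/2$ and $d\to\infty$. Then $R_{\rm avg}\ge1/2-o(1)$ for every $t\ge1$, whereas*

$$R_{\rm const}\le d^{-1/8+o(1)}\ \text{ if }\ t\le\frac{\log d}{8\log\log d},\qquad\quad R_{\rm const}\ge c\ \text{ if }\ t\ge K\log d\,(\log\log d)^2.$$

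*Proof.* See Appendix B.5. ∎

The sample size and overlap bounds are identical in the two cases. Only the number of time steps differs.

## A Extensions

**I.i.d. sampling.** Take $N$ i.i.d. subjects with $X$ uniform on the strata and propensity scores in $[\alpha,1-\alpha]$. Suppose $m=\lfloor\alpha N/d\rfloor\ge32L$. Then the risk bounds of Theorems 5.1 and 5.2 hold with this $m$, the first again for $t\ge KL\ell^2$.

For the upper bound, Chernoff's inequality shows that all cells contain at least $\lfloor m/2\rfloor$ subjects, except with probability $2de^{-m/8}\le K/\sqrt n$. Apply Theorem 5.2 to these subjects.

For the lower bound, set the propensity score to $\alpha$ and use the priors of Theorem 5.1 for cell size $4m$. Some treated cell exceeds this size with probability at most $de^{-m/3}\le1/4$. The controls carry no information, so the total variation distance is at most $1/2$.

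**Continuous time.** The examples in Theorem 5.1 never allow events and censoring at the same step. Replace each step by a time interval, spread its exit probability uniformly over that interval, and rescale time. The position within an interval carries no information. The lower bound therefore holds in continuous time, at any horizon, with unrestricted hazard functions.

## B Proofs

### B.1 Hiding a constant survival probability

**Lemma B.1.** *Let $F$ be a polynomial of degree at most $\kappa$ with $|F|\le1$ on the probability simplex. If $z$ is a complex vector with $\sum z_i=1$ and $\sum|z_i|\le1+x$, then $|F(z)|\le e^{\kappa\sqrt{2x}}$.*

*Proof.* We may take $F$ homogeneous of degree $\kappa$. Write $\sum|z_i|=\cosh u$, so that $0\le u\le\sqrt{2x}$. If $u=0$, then $z$ lies in the simplex.

Otherwise, put $\zeta_i(\omega)=z_i+2|z_i|\omega+\bar z_i\omega^2$. For $|\omega|=1$, each $\zeta_i(\omega)/\omega$ is nonnegative, and

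$$\Big|\sum_i\zeta_i(\omega)\Big|=|(1+e^u\omega)(1+e^{-u}\omega)|=e^u|1+e^{-u}\omega|^2.$$

Thus $F(\zeta(\omega))/(1+e^{-u}\omega)^{2\kappa}$ is holomorphic on the closed unit disc and bounded by $e^{\kappa u}$ on its boundary. Evaluate it at $\omega=0$. ∎

Now designate each time step as either an *event step* or a *censoring step*, with the other hazard equal to zero. A *law* is the probability vector $p$ of the observed exit step, including a mass $p_\infty>0$ for subjects who never exit. Write $r_i=p_\infty+\sum_{j\ge i}p_j$, where the sum runs over finite steps. Every law arises from independent $T$ and $C$ with hazards $p_i/r_i$. Its final survival probability is

$$S(p)=\prod_{i\text{ event step}}(1-p_i/r_i),$$

and its final censoring survival probability is $p_\infty/S(p)$.

**Proposition B.2.** *Let $s,g\in(0,3/4]$, $\kappa\in\mathbb N$ and $\eta\in(0,1/4]$. Put*

$$\rho=sg,\qquad\Lambda=1+\log(1/\rho),\qquad D=45(1+\kappa\sqrt{\rho\Lambda}).$$

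*There are $\mu_0<\mu_1$ in $[4s/5,5s/4]$ with $\mu_1-\mu_0\ge se^{-KD}$ for which the following holds on a grid of at most $K(D+\Lambda^2\log(1/\eta))$ steps. The sets*

$$\mathcal Q_u=\{p:\ p_\infty=\rho,\ S(p)=\mu_u\},\qquad u=0,1,$$

*carry finitely supported priors whose mixtures of $p^{\otimes\kappa}$ are within total variation distance $\eta$.*

*Proof.* We use the two-constants theorem [20, Section 4.3] in the following form. There is a universal $\gamma\in(0,1)$ such that any polynomial with $|F|\le1$ on $|z|\le2$ and $|F|\le\xi\le1$ on $[0,0.01]$ satisfies $|F(1)|\le\xi^\gamma$. Set

$$\phi=\frac{\log s}{\log\rho},\qquad\theta=\frac1{100\Lambda},\qquad J=\lceil7D\rceil,\qquad\delta=\tfrac12(12e)^{-J/\gamma},$$

$$\mu_0=s(5/4)^{\phi-1/2},\qquad\mu_1=(1+\delta)\mu_0.$$

Since $0<\phi<1$ and $\delta<0.01$, the numbers $\mu_0,\mu_1$ have the stated range and gap.

**Step 1: balanced laws.** Define

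$$\Psi_i=\sum_{j\ge i}\big(\mathbf 1\{j\text{ is an event step}\}-\phi\big)p_j.$$

Call $p$ *balanced* if $|\Psi_i|\le\theta r_i$ for all $i$. Balanced laws form a convex set. We claim that

$$|\log S(p)-\phi\log p_\infty|\le0.01\quad\text{if $p$ is balanced and }p_\infty\ge\rho.\tag{1}$$

Let $\Psi$ interpolate the points $(r_i,\Psi_i)$ and $(p_\infty,0)$ linearly. Then $|\Psi(v)|\le\theta v$, and

$$\phi\log p_\infty-\log S(p)=\int_{p_\infty}^1\frac{\Psi'(v)}v\,dv=\Psi(1)+\int_{p_\infty}^1\frac{\Psi(v)}{v^2}\,dv.$$

The right side is at most $\theta\Lambda$ in absolute value, which proves (1).

**Step 2: the grid.** Use $N_0=4+\lfloor\log(2/\eta)/D\rfloor$ consecutive blocks. A block begins with *free steps* labelled $0,\dots,2J$, of which the odd ones are event steps. It ends with $J_0=\lceil2\Lambda/\theta\rceil$ pairs, each an event step followed by a censoring step. The total number of steps is as claimed.

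Each block has a *reference law* $B$, supported on its pairs and on $\infty$. Every pair multiplies the at-risk probability by $\rho^{1/J_0}$ and divides the exiting mass between event and censoring in the ratio $\phi:(1-\phi)$. Then $\Psi_i=0$ at the start of each pair. Since $\rho^{-1/J_0}-1\le\theta$, the law $B$ is balanced, and $B_\infty=\rho$.

Let $\mathcal K_j$ be the set of balanced laws with $p_\infty=\rho$ whose exits all lie in the first $j$ blocks. It is nonempty, compact and convex.

**Step 3: perturbations.** Let $1\le j<N_0$ and $p\in\mathcal K_j$. Write $p=\rho\,\mathbf e_\infty+(1-\rho)\bar p$, where $\mathbf e_i$ denotes a point mass. For $y\in\mathbb C^{2J+1}$, placed on the free steps of block $j+1$, define

$$p[y]=p+\rho\sum_{i=0}^{2J}y_i(\mathbf e_i-\bar p).$$

If $y\ge0$ has total mass $w\in[1/4,1/2]$, then $p[y]$ is a law, because $\rho(1+w)<1$. Its survival probability through the first $j$ blocks is

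$$A(w)=S\big(\rho(1+w)\mathbf e_\infty+(1-\rho-\rho w)\bar p\big).$$

The law in parentheses is a mixture of $p$ and $\mathbf e_\infty$, so it is balanced. By (1), $A(w)$ is within a factor $e^{0.01}$ of $s(1+w)^\phi$. Therefore

$$\frac{\mu_1}{A(w)}\le1.01e^{0.01}\sqrt{4/5}<1,\qquad\frac{(1+w)\mu_0}{A(w)}\ge e^{-0.01}\sqrt{5/4}>1.1.$$

The numbers $\lambda_u=1-\mu_u/A(w)$ thus satisfy

$$0<\lambda_1<\lambda_0<1/3,\qquad\lambda_0-\lambda_1\le\delta,\qquad(1+w)\lambda_0\le w-0.1\le0.8w.\tag{2}$$

If $y$ charges exactly one event step and the hazard there is $\lambda_u$, then $p[y]\in\mathcal Q_u$. One such vector is

$$y=w\,\mathbf e_{2J}+(1+w)\lambda_u(\mathbf e_1-\mathbf e_{2J}).\tag{3}$$

In particular, the compact sets $\mathcal Q_0$ and $\mathcal Q_1$ are nonempty.

**Step 4: a separating polynomial.** Suppose the required priors do not exist. The convex hulls of $\{p^{\otimes\kappa}:p\in\mathcal Q_u\}$ are then more than $\eta$ apart in total variation. By finite-dimensional separation, some test with values in $[0,1]$ has expectations at least $\eta$ apart on the two hulls. Subtracting a constant from its expectation gives a polynomial $H(p)$ of degree at most $\kappa$ with

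$$|H|\le1\text{ on all laws},\qquad H\le-\eta/2\text{ on }\mathcal Q_0,\qquad H\ge\eta/2\text{ on }\mathcal Q_1.$$

Write $\|H\|_j=\max_{\mathcal K_j}|H|$. We claim that

$$|H(p[y])|\le\|H\|_{j+1}\,e^{D\sqrt{\|y\|_1}}\qquad(p\in\mathcal K_j,\ y\in\mathbb C^{2J+1}).\tag{4}$$

Let $B$ be the reference law of block $j+1$. For each free step $i$ of that block, put

$$B^{(i)}=\rho\,\mathbf e_\infty+(1-\rho)\big((1-\theta/2)\bar B+(\theta/2)\mathbf e_i\big).$$

On the pairs, this multiplies $\Psi$ by $1-\theta/2$ and the at-risk probability by at least that factor. On earlier steps, $|\Psi|\le\theta/2$ and the at-risk probability is at least $1/2$. Hence $B^{(i)}\in\mathcal K_{j+1}$. Moreover,

$$p[y]=p+\frac\rho{1-\rho}\sum_iy_i\Big(\frac2\theta(B^{(i)}-B)+B-p\Big).$$

This is an affine combination of points of the convex set $\mathcal K_{j+1}$. As $\rho\le9/16$, the absolute values of its coefficients sum to at most $1+1000\rho\Lambda\|y\|_1$. Lemma B.1 gives (4).

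Applying (4) to the vector (3) with $j=1$ yields

$$\eta/2\le e^D\|H\|_2.\tag{5}$$

**Step 5: $H$ nearly vanishes where an at-risk probability vanishes.** Fix $p\in\mathcal K_j$ and put $\Gamma=e^{5D}\|H\|_{j+1}$. Let $w_i=1/4+i/(4J)$ for $1\le i\le J$. Define a signed vector $y^*$ on the even free steps by

$$\sum_{l\ge0}y^*_l=1,\qquad\sum_{l\ge2i}y^*_l=-1/w_i\quad(1\le i\le J).$$

Then $\|y^*\|_1=1+2/w_1\le9$. We show that

$$|H(p[w_iy^*])|\le(2\delta)^\gamma\,\Gamma\qquad(1\le i\le J).\tag{6}$$

Fix $i$ and write $w=w_i$. With $|y^*|$ taken coordinatewise, define

$$v(z)=(1-z)\Big(0.9\,\mathbf e_{2J}+0.1\frac{|y^*|}{\|y^*\|_1}\Big)+zy^*,\qquad b(z)=1+w\sum_{l\ge2i}v_l(z),$$

$$y(z,\lambda)=w\,v(z)+\lambda\,b(z)(\mathbf e_{2i-1}-\mathbf e_{2J}).$$

By construction $b(1)=0$. Hence $b(z)=(1-z)b(0)$ with $1\le b(0)\le1+w$, and $y(1,\lambda)=wy^*$ for every $\lambda$.

For $|z|\le2$ and $|\lambda|\le1$ we have $\|y(z,\lambda)\|_1\le10.5+9<25$. By (4), the polynomial $F(z,\lambda)=H(p[y(z,\lambda)])$ is bounded by $\Gamma$ there.

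For $z\in[0,0.01]$ we have $v(z)\ge0.89\,\mathbf e_{2J}$ coordinatewise. By (2), $y(z,\lambda_u)$ is then nonnegative, and its total mass is $w$. The at-risk probability at its only charged event step is $\rho\,b(z)$, so the hazard there is $\lambda_u$. Thus $p[y(z,\lambda_u)]\in\mathcal Q_u$, and $F(z,\lambda_0)<0<F(z,\lambda_1)$.

Cauchy's estimate gives $|\partial_\lambda F|\le2\Gamma$ for $\lambda\in[0,1/3]$. Therefore $|F(z,\lambda_0)|\le2\delta\Gamma$ for $z\in[0,0.01]$. The two-constants theorem now gives (6).

**Step 6: growth from block to block.** By (4), the polynomial $f(w)=H(p[wy^*])$ is bounded by $\Gamma$ on $|w|\le2$. Hermite's interpolation formula reads

$$f(0)=\sum_{i=1}^Jf(w_i)\prod_{l\ne i}\frac{w_l}{w_l-w_i}+\frac1{2\pi\mathrm i}\oint_{|w|=2}\frac{f(w)}w\prod_{l=1}^J\frac{w_l}{w_l-w}\,dw.$$

The absolute values of the interpolation coefficients sum to at most $(4J)^{J-1}/(J-1)!\le(4e)^J$. The contour term is at most $3^{-J}\Gamma$ in absolute value. By (6) and the choice of $\delta$ and $J$,

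$$|H(p)|=|f(0)|\le2\cdot3^{-J}e^{5D}\|H\|_{j+1}\le e^{-D}\|H\|_{j+1}.$$

Hence $\|H\|_j\le e^{-D}\|H\|_{j+1}$ for all $j<N_0$. Together with (5) and $\|H\|_{N_0}\le1$, this gives $\eta/2\le e^{-(N_0-3)D}$, contradicting the choice of $N_0$. ∎

### B.2 Proof of Theorem 5.1

We construct one pair of priors for each term of $\psi$ and keep the pair with the larger separation. In both constructions the treated survival probability takes one value under each prior. The controls are uncensored and have events only at step $t$. Their survival probability is the midpoint of the two treated values, so the effects are $\pm\tau^*$.

**First term.** Censor treated subjects at step $0$ with probability $1-\epsilon$. Allow events only at step $t$, with survival probability $3/4\pm\tau^*$, where $\tau^*=1/(16\sqrt{1+\epsilon n})$. The Kullback–Leibler divergence between the two samples is at most $22\epsilon n(\tau^*)^2<1/8$. Pinsker's inequality bounds their total variation distance by $1/4$.

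**Second term.** Put $M'=M\ell$, $q=k/m$ and

$$\bar\epsilon=\max\Big\{\epsilon,\frac1{2M'}\Big\},\qquad\bar\sigma=\max\Big\{\sigma,\frac1{2(1+\epsilon M')}\Big\}.$$

Both numbers are at most $1/2$, and

$$\max\{\epsilon\sigma,1/(8M')\}\le\bar\epsilon\bar\sigma\le\epsilon\sigma+1/M'.\tag{7}$$

Suppose first that $4\bar\epsilon\bar\sigma>q$. Then $q<1$, so $k=L$, and (7) gives $\sqrt{\epsilon\sigma M'}\ge L/2-1$. The second term of $\psi(M')$ is then at most $e/(\sqrt d\,(1+\epsilon m))\le e/\sqrt{1+\epsilon n}$. The first construction suffices in this case.

Otherwise, choose $s_0\in[2\bar\sigma,1]$ and $g_0\in[2\bar\epsilon,1]$ with $s_0g_0=q$. Apply Proposition B.2 with

$$s=\frac{3\bar\sigma}{2s_0},\qquad g=\frac{3\bar\epsilon}{2g_0},\qquad\kappa=8k,\qquad\eta=\frac1{8d}.$$

By (7), $\rho=9\bar\epsilon\bar\sigma m/(4k)\ge\max\{\epsilon\sigma,1/(4k^2\ell)\}$. Hence $\Lambda\le K\ell$ and $D\le K(1+\sqrt{\epsilon\sigma M'})$. Since $\rho\Lambda\le1$, we also have $D\le KL$. The grid therefore has at most $KL\ell^2$ steps.

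In each treated cell, let step $0$ be an event step with hazard $1-s_0$, and let step $1$ be a censoring step with hazard $1-g_0$. Continue with a law drawn from the prior on $\mathcal Q_u$, independently across strata. All later hazards are zero. For $t\ge KL\ell^2$, all exits precede step $t$, and

$$S_t=S_{t-1}=s_0\mu_u\ge\sigma,\qquad G_{t-1}=g_0\rho/\mu_u\ge\epsilon.$$

Both priors are thus supported on $\mathcal P_0$, with

$$\tau^*=\frac{s_0(\mu_1-\mu_0)}2\ge\frac34\bar\sigma e^{-KD}\ge\frac{c\,e^{-K\sqrt{\epsilon\sigma M'}}}{1+\epsilon M'}.$$

The first two steps have the same distribution under both priors. They leave $U\sim\mathrm{Bin}(m,q)$ subjects at risk, independently of the law drawn. If $k=m$, then $U\le8k$ always. If $k=L$, then $\mathbb P(U>8k)\le e^{(e-1)L-8L}\le1/(8d)$. The total variation distance is therefore at most $1/(4d)$ for one cell and at most $1/4$ for the whole sample.

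**Risk bounds.** Since $|\hat\tau-\tau^*|+|\hat\tau+\tau^*|\ge2\tau^*$, every estimator has risk at least $3\tau^*/4$ under one of the priors. In both constructions the weights of [1] do not depend on $x$. Jensen's inequality then gives $\bar{\mathcal L}_f(\hat g)^{1/2}\ge|d^{-1}\sum_x\hat g(x)-\bar\tau|$, which proves the last claim. ∎

### B.3 Proof of Theorem 5.2

Fix a cell and write $s_i=S_i/S_{i-1}$, $g_i=G_i/G_{i-1}$ and $r=S_{t-1}G_{t-1}$. Then $r\ge\epsilon\sigma$ and $S_t\le r/\epsilon$.

Among the first $j$ subjects, let $Y_i$ be the number at risk at step $i$, and let $Y_i'$ be the number of these without an event at that step. With $0/0=0$, the Kaplan–Meier estimator is $\hat S^{(j)}=\prod_{i=0}^tY_i'/Y_i$.

**Lemma B.3.** *There is a nonnegative measure $\nu$ on $[r,1]$ of mass at most one such that, for all $j\ge1$,*

$$S_t-\mathbb E\hat S^{(j)}=S_t\int(1-v)^{j-1}\,\nu(dv),\qquad\mathbb E(\hat S^{(j)}-S_t)^2\le\frac{4S_t}{\epsilon j}.$$

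*Proof.* If $S_t=0$, the estimator is zero, so assume $S_t>0$.

*Bias.* In an infinite i.i.d. sequence of subjects, call the at-risk subject of smallest index the *leader*. Let $\mathcal A$ be the event that, at every step $0,\dots,t$, the current leader has no event. Let $I$ be the index of the leader at step $t$.

Given the counts $Y_i,Y_i'$, the corresponding sets of subjects form a uniformly random nested chain. The conditional probability of $\mathcal A\cap\{I\le j\}$ is therefore $\hat S^{(j)}$. Thus $\mathbb E\hat S^{(j)}=\mathbb P(\mathcal A,\ I\le j)$.

At step $i$ the leader has no event with probability $s_i$, so $\mathbb P(\mathcal A)=S_t$. The leader then stays with probability $g_i$. Otherwise the index advances by a geometric variable on $\{1,2,\dots\}$ with parameter $v_i=S_iG_i$. For $z\ge0$, it follows that

$$\mathbb E\big[(1+z)^{1-I}\mid\mathcal A\big]=\prod_{i<t}\Big(g_i+(1-g_i)\frac{v_i}{z+v_i}\Big)=G_{t-1}\prod_{i<t}\frac{z+v_i/g_i}{z+v_i}.$$

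Discard the factors with $g_i=1$. The remaining intervals $(v_i,v_i/g_i)$ are disjoint, because $v_i/g_i=s_iv_{i-1}\le v_{i-1}$. The poles are therefore distinct and their residues are nonnegative. The product equals

$$G_{t-1}+\sum_i\nu_i\frac{v_i}{z+v_i},\qquad\nu_i\ge0,\quad\sum_i\nu_i=1-G_{t-1}.$$

Hence $\mathbb P(I>j\mid\mathcal A)=\sum_i\nu_i(1-v_i)^{j-1}$, which proves the bias formula.

*Second moment.* Put $Z_i=\prod_{l<i}Y_l'/Y_l$. Conditionally on the past, $Y_i'\sim\mathrm{Bin}(Y_i,s_i)$ and then $Y_{i+1}\sim\mathrm{Bin}(Y_i',g_i)$. Consequently,

$$\mathbb E\Big[\frac{Y_i'^2}{Y_i'+1}\,\Big|\,Y_i\Big]\le\frac{s_iY_i^2}{Y_i+1},\qquad\mathbb E\Big[\frac1{Y_{i+1}+1}\,\Big|\,Y_i'\Big]\le\frac1{g_i(Y_i'+1)}.$$

By induction, $\mathbb E[Z_i^2/(Y_i+1)]\le S_{i-1}/(jG_{i-1})$ for $i\le t$. The binomial variance formula then gives

$$\mathbb EZ_{i+1}^2\le s_i^2\,\mathbb EZ_i^2+\frac{2s_i(1-s_i)S_{i-1}}{\epsilon j}.$$

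Divide by $S_i^2$ and sum, using $(1-s_i)/S_i=1/S_i-1/S_{i-1}$. This yields $\mathbb E(\hat S^{(j)})^2\le S_t^2+2S_t/(\epsilon j)$. The bias formula gives $S_t-\mathbb E\hat S^{(j)}\le r(1-r)^{j-1}/\epsilon\le1/(\epsilon j)$. The second claim follows. ∎

Write $\mathcal B=e^{-c\sqrt{\epsilon\sigma M}}/(\epsilon M)$ for a sufficiently small $c$. It suffices to construct a cell estimator with

$$|\mathbb E\hat S-S_t|\le K\mathcal B,\qquad\operatorname{Var}\hat S\le\frac K{\epsilon m}+Kd\,\mathcal B^2.\tag{8}$$

Indeed, average the treated-minus-control differences over the strata and clip to $[-1,1]$. The risk is at most $K\min\{1,(\epsilon n)^{-1/2}+\mathcal B\}\le K\psi(cM)$.

**Case 1: $k<24$ or $\epsilon\sigma m\ge k$.** Use $\hat S^{(m)}$. By Lemma B.3, its variance is at most $4/(\epsilon m)$ and its absolute bias is at most $2e^{-\epsilon\sigma m/2}/(\epsilon m)$. This gives (8) when $k<24$. When $\epsilon\sigma m\ge k$, use also $e^{-\epsilon\sigma m/2}\le e^{-k/4}e^{-\sqrt{\epsilon\sigma M}/4}$.

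**Case 2: $k\ge24$ and $\epsilon\sigma m<k$.** Here $\sqrt{\epsilon\sigma M}\le k$. Set

$$h=\lfloor k/24\rfloor,\qquad b=\lfloor m/(8h)\rfloor,\qquad m_1=2hb+1\in[m/8,m/2],\qquad\beta=\min\{1,b\epsilon\sigma\}.$$

With $\mathsf T_h$ the Chebyshev polynomial of degree $h$, define

$$Q(y)=y\cdot\frac{1-\mathsf T_h(2y-1)}{2h^2(1-y)}\cdot\frac{\mathsf T_h((1+\beta)y)}{\mathsf T_h(1+\beta)}=\sum_{j=1}^{2h}Q_jy^j,\qquad\tilde S=\sum_{j=1}^{2h}Q_j\hat S^{(jb+1)}.$$

We have $Q(1)=1$. Since $|\mathsf T_h(z)|\le(2|z|+1)^h$, Cauchy's estimate on $|y|=2$ gives $\sum|Q_j|\le200^h$.

For $v\in[r,1]$, the number $y=(1-v)^b$ satisfies $y\le1/(1+bv)\le1/(1+\beta)$. Also $\mathsf T_h(1+\beta)\ge e^{h\sqrt\beta/2}/2$. Hence $|Q(y)|\le2e^{-h\sqrt\beta/2}/(h^2br)$. Note that $h^2b\ge cM$ and $h\sqrt\beta\ge c\sqrt{\epsilon\sigma M}$. Lemma B.3 and Minkowski's inequality now give

$$|\mathbb E\tilde S-S_t|\le\frac{2e^{-h\sqrt\beta/2}}{\epsilon h^2b}\le K\mathcal B,\qquad\mathbb E(\tilde S-S_t)^2\le\frac{4\cdot200^{2h}\,r}{\epsilon^2b}.$$

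We apply this correction only when the final risk set is small. Let $U\sim\mathrm{Bin}(m_1,r)$ count the subjects at risk at step $t$ among $m_1$ further subjects of the cell. Put $\hat S=\tilde S$ if $U\le h$, and $\hat S=\hat S^{(m_1)}$ otherwise. Markov's inequality gives

$$\mathbb P(U\le h)\le2^he^{-m_1r/2},\qquad\mathbb P(U>h)\le(2/3)^he^{m_1r/2}.$$

The absolute bias of $\hat S^{(m_1)}$ is at most $e\,r\,e^{-m_1r}/\epsilon$. By the independence of $U$ and the inequality $re^{-m_1r/2}\le1/m_1$,

$$|\mathbb E\hat S-S_t|\le K\mathcal B+\frac{K(2/3)^h}{\epsilon m},\qquad\mathbb E(\hat S-S_t)^2\le\frac K{\epsilon m}+\frac{Khe^{12h}}{\epsilon^2m^2}.$$

Finally, $k/48\le h\le k/24$, $d\ge e^k/6$ and $\sqrt{\epsilon\sigma M}\le k$. These inequalities imply (8). ∎

### B.4 Proof of Theorem 6.1

**(a)** Define an index set $\mathcal I$ of size $m^*$ and events $E_i$, $i\in\mathcal I$, as follows.

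- Without recorded ties, $\mathcal I=\{0,\dots,t\}$ and $E_i=\{\widetilde T\ge i\}$. This event has probability $S_{i-1}G_{i-1}$.
- With recorded ties, $\mathcal I=\{t,t-2,\dots\}\cap[0,t]$ and $E_i=\{T\ge i-1,\ C\ge i\}$. This event has probability $S_{i-2}G_{i-1}$. It is observed, since it occurs exactly when $\widetilde T\ge i$ or $(\widetilde T,\Delta^G)=(i-1,0)$.

In both cases $E_i'=\{T>i,\ C\ge i\}$ is an observed subset of $E_i$ with probability $S_iG_{i-1}$.

In arm $a$, assign a different subject to each $i\in\mathcal I$. Put $W_a=\prod_i\mathbf 1(E_i)$ and $V_a=\prod_i\mathbf 1(E_i')$. The probabilities telescope, so $\mathbb EV_a=S_t(x,a)\,\mathbb EW_a$. Then $W=W_1W_0$ and $V=V_1W_0-W_1V_0$ have the stated properties.

Split the sample into $d\lfloor m/m^*\rfloor\ge n/(2m^*)$ independent groups. Let $\hat\tau=\sum V/\sum W$, with $0/0=0$, and let $\Omega=\sum\mathbb EW$. On $\mathcal P_0$,

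$$\Omega(\hat\tau-\bar\tau)=\sum(V-\mathbb EV)-\hat\tau\sum(W-\mathbb EW).$$

Both sums have variance at most $\Omega$, and $|\hat\tau|\le1$. The risk is thus at most $2/\sqrt\Omega$, which proves the bound.

**(b)** It suffices to treat $m=m^*-1$. Parametrize a cell by $\vartheta=(s_0,\dots,s_t,g_0,\dots,g_t)$ in the open box $\mathcal U=(2^{-1/(t+1)},1)^{2t+2}$, where both overlap conditions hold. Let $\Phi(\vartheta)$ be the probability vector of its $m$ observations. Let $\mathcal V$ be the part of $\mathcal U$ on which $\prod s_i=3/4$.

We claim that $\Phi(\mathcal V)$ and $\Phi(\mathcal U)$ have the same linear span. Let $F$ be a linear functional of $\Phi$ that vanishes on $\mathcal V$. It is a polynomial in $\vartheta$. Substituting $s_0=3/(4s_1\cdots s_t)$ gives a rational function that vanishes on a real open set. Hence $F$ vanishes at all complex points with $\prod s_i=3/4$.

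Fix $(s,g)\in\mathcal U$ and consider $z\mapsto F(zs,g/z)$. This function has at least $t+1$ distinct nonzero roots, namely the solutions of $z^{t+1}\prod s_i=3/4$.

- Without recorded ties, each one-subject probability is $\prod_{l<i}s_lg_l$ times a linear combination of $1$, $s_i$ and $s_ig_i$. The function is then a polynomial in $z$ of degree at most $m<t+1$.
- With recorded ties, the combination may also contain $g_i$. The function is then a Laurent polynomial with exponents in $[-m,m]$, and $2m<t+1$.

In either case it vanishes identically. Taking $z=1$ proves the claim.

Choose $\vartheta_1,\dots,\vartheta_P\in\mathcal V$ whose images form a basis of the span. Multiply the coordinate $s_0$ of each by $1+\xi$ to obtain $\vartheta_1',\dots,\vartheta_P'$. For small $\xi>0$, these points lie in $\mathcal U$ and their images still form a basis. By continuity,

$$\frac1P\sum_j\Phi(\vartheta_j)=\sum_j\omega_j\Phi(\vartheta_j')\qquad\text{with all }\omega_j>0.$$

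Summing coordinates gives $\sum\omega_j=1$. The two sides are mixtures of cells with survival probability $3/4$ and $3(1+\xi)/4$, respectively. Draw the treated cells independently from either mixture and choose the controls as in B.2. This proves (b) with $\tau^*=3\xi/8$. ∎

### B.5 Proof of Corollary 7.1

For short follow-up, $(\epsilon\sigma)^{-m^*}\le(2L^3)^{t+1}\le d^{3/8+o(1)}$, and Theorem 6.1(a) applies. For long follow-up, $\epsilon M\ell=\ell/L\to0$, and Theorem 5.1 applies.

The bound on $R_{\rm avg}$ is standard moment matching. By Chebyshev's extremal property, a polynomial of degree at most $m$ with value one at zero has supremum norm at least

$$1\big/\mathsf T_m\Big(\frac{1+\epsilon}{1-\epsilon}\Big)=1-o(1)$$

on $[\epsilon,1]$. By Hahn–Banach, there is a signed measure $\omega$ on $[\epsilon,1]$ with $|\omega|([\epsilon,1])=1$ that annihilates $v,\dots,v^m$ and has total mass $1-o(1)$.

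For each treated cell, draw $v\sim|\omega|$ independently and censor subjects at step $0$ with probability $1-v$. Under the first prior, all subjects of the cell have $T=\infty$ if $v$ lies in the positive set of $\omega$, and $T=t$ otherwise. Under the second prior, reverse these roles. Keep the controls fixed.

Any data configuration with $j\ge1$ uncensored subjects has probabilities differing by zero or by $\pm\int v^j(1-v)^{m-j}\,\omega(dv)=0$. The data distributions therefore coincide. The prior means of $\bar\tau$ differ by $1-o(1)$, and its prior variances are at most $1/d$. Hence $R_{\rm avg}\ge1/2-o(1)$. ∎

## C Discussion

**Limitations.** The bounds of Theorems 5.1 and 5.2 do not match exactly, and we do not know whether the factor $\ell$ is necessary. When $\epsilon\sigma M$ is large, this factor and the unoptimized constants enter the exponent, so the ratio of the two bounds can be large. The results are worst-case statements for unrestricted stratum-specific hazards. They leave room for weighting to reduce variance when overlap differs between strata, and for faster rates when hazards can be pooled across strata.

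**Conclusion.** In the stratified model, the power of retargeting depends on the number of time steps. With few steps, a product of overlap weights removes all nuisance functions once the strata reach size $m^*$. With slightly more than $\log d$ steps, every weighting obeys a lower bound of the same form as the risk bound for equal weights.
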